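# COLLAPSE OF GENERALIZED CROSS VALIDATION IN WAVELET SHRINKAGE: SHARP RISK ASYMPTOTICS FOR SPARSE SIGNALS IN GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract**

The BLUPWAVE estimator of Huang and Lu (2000) applies the nonnegative garrote to $N$ wavelet coefficients, with a threshold chosen by generalized cross validation (GCV). For sparse signals in independent Gaussian noise, we determine its risk up to a factor $1+o(1)$ and an additive term $O(\sigma^2\log^3N)$. If the score is minimized over all thresholds, the estimator is asymptotically no better than the raw data. If the threshold must remove at least $k\le N/2$ coefficients, the risk is that of the best fixed threshold plus $N\sigma^2$ times a Brownian boundary crossing probability. Consistency holds if and only if $k/\sqrt N\to\infty$. The choice $k=\lceil\sqrt{(4/\pi)N\log N}\,\rceil$ removes the extra term, and any smaller constant loses a power of $N$ on sufficiently smooth signals. Similar formulas hold for SCAD, firm and soft thresholding. For soft thresholding, the unrestricted search fails with limiting probability $\sqrt{2/\pi}$.

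*Key words and phrases:* Boundary crossing, generalized cross validation, lower bound, nonnegative garrote, nonparametric regression, strong approximation, wavelet shrinkage.

## 1 Introduction

Consider observations

$$y_i=f(i/n)+\sigma\epsilon_i,\qquad i=1,\ldots,n, \tag{1}$$

where $n$ is a power of two, the $\epsilon_i$ are independent standard normal variables, and $\sigma$ is unknown. Huang and Lu (2000) derived the best linear unbiased predictor of $f$ in a mixed-effects model and turned it into a data-driven estimator, BLUPWAVE. It replaces each empirical wavelet coefficient $w_i$ by $(1-c/w_i^2)_+w_i$, the nonnegative garrote of Breiman (1995) and Gao (1998). The parameter $c$ is selected by a GCV score, and no restriction on its range is stated.

We show that, for sparse signals, a restriction is necessary, and we find how large it must be. The score has a spurious minimum near the origin, at which the fit nearly interpolates the data. We call the selection of this minimum a *collapse*. Its probability is computed with vanishing relative error, down to probabilities smaller than $1/N$. This gives matching lower and upper bounds for the risk.

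GCV was applied to wavelet thresholding by Weyrich and Warhola (1995) and by Jansen, Malfait and Bultheel (1997), whose optimality theorem concerns the minimizer of the expected score. Lu, Huang and Lin (2003) report strong consistency of GCV for BLUPWAVE. Our results show that the estimator based on the unrestricted minimizer is nevertheless inconsistent.

Difficulties near the origin have been noticed before. The closest study is Jansen (2015), who shows that GCV behaves like Mallows's $C_p$ near the optimal penalty, and examines the score at small penalties for selection with and without shrinkage. Homrighausen and McDonald (2016) observe severe undersmoothing by GCV in simulations of the lasso. For splines, Wahba and Wang (1995) bound the probability of a minimum at zero by a quantity exponentially small in the sample size. To our knowledge, the collapse probability and the necessary restriction have not been determined before for thresholding rules.

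Section 2 sets out the model and the score. Section 3 gives the risk of BLUPWAVE. Section 4 treats other rules and gives a necessary and sufficient condition for consistency. Section 5 discusses the scope of the results. Appendix A analyses the score away from the origin, and Appendix B proves the theorems.

## 2 The model and the GCV score

Apply an orthogonal discrete wavelet transform to (1), and leave a fixed number $m$ of scaling coefficients unchanged. The other $N=n-m$ coefficients are

$$w_i=\theta_i+\sigma z_i,\qquad i=1,\ldots,N,$$

with independent standard normal $z_i$. An estimate $\hat\theta$ gives a reconstruction whose expected average squared error is $(m\sigma^2+E\|\hat\theta-\theta\|^2)/n$. A signal is called *sparse* if $\theta$ belongs to

$$\Theta_N=\Big\{\theta:\ \sum_i\min(\theta_i^2,\sigma^2)\le \frac{N\sigma^2}{\log^3N},\quad \max_i|\theta_i|\le N\sigma\Big\}. \tag{2}$$

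This is a weak requirement. Fix $\sigma,\alpha,C_0>0$, and write $\theta_{j,i}$ for the $2^j$ coefficients at level $j$. On the sequence form of a $B^\alpha_{2,\infty}$ ball,

$$\mathcal B_\alpha=\Big\{\theta:\ \sum_i\theta_{j,i}^2\le C_0\,n2^{-2j\alpha}\ \text{ for all } j\Big\},$$

the sum in (2) is $O(N^{1/(2\alpha+1)})$. Hence $\mathcal B_\alpha\subset\Theta_N$ for large $N$. The same bound holds in expectation if $\theta$ is random with $E\theta_{j,i}^2=O(n2^{-j(2\alpha+1)})$, the sequence form of the prior of Huang and Lu. By Markov's inequality and the Borel–Cantelli lemma, such a $\theta$ almost surely lies in $\Theta_N$ for all large dyadic $n$. From now on $\theta$ is nonrandom.

We write a thresholding rule in terms of its residual:

$$\eta_t(x)=x-r_t(x),\qquad r_t(x)=t\,h(x/t),\qquad t>0.$$

**Definition.** *The rule is **regular** if*

*(i) $h$ is odd and absolutely continuous, $h(x)=x$ on $[0,1]$, and $h$ is nonnegative and nonincreasing on $[1,\infty)$;*

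*(ii) for $x>0$ its left derivative is $h'(x)=\mu([x,\infty))$, where $\mu$ is a finite signed measure on $[1,\infty)$ with $|\mu|([x,\infty))=O(1/x)$.*

*A regular rule is **of garrote type** if $h(\infty)=0$ and $|\mu|([x,\infty))=O(x^{-2})$.*

The following rules, specified by $h(x)$ for $x\ge1$, are of garrote type:

- the garrote, $h(x)=1/x$;
- firm thresholding (Gao and Bruce (1997)), $h(x)=(a-x)_+/(a-1)$ with $a>1$;
- SCAD (Fan and Li (2001)), $h(x)=\min\{1,(a-x)_+/(a-2)\}$ with $a>2$.

Soft thresholding, $h(x)=1$, and the adaptive lasso (Zou (2006)), $h(x)=x^{-\gamma}$ with $\gamma>0$, are regular.

The GCV score is

$$G(t)=\frac{N S(t)}{D(t)^2},\qquad S(t)=\sum_i r_t(w_i)^2,\qquad D(t)=\sum_i h'(|w_i|/t), \tag{3}$$

with $G=\infty$ when $D=0$. For the garrote and $c=t^2$, this is the score in Appendix A of Huang and Lu (2000), multiplied by the constant $N/n$.

The search is restricted to positive thresholds $t\ge t_0$, and $t_0$ is called the *floor*. A *fixed floor* is a nonrandom $t_0\in[0,\sigma]$. The *floor of rank $k$*, for $0\le k\le N/2$, is the $k$th smallest absolute coefficient $|w|_{(k)}$, with $|w|_{(0)}=0$. It forces at least $k$ coefficients to zero and requires no knowledge of $\sigma$. Rank zero is the unrestricted search.

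Since $G$ has jumps, its infimum need not be attained. We let $\hat t$ be any measurable choice in the search range whose score is within $\sigma^2/N$ of the infimum. Exact minimizers are included. Put

$$\mathcal R(\theta)=E\|\eta_{\hat t}(w)-\theta\|^2,\qquad R^*(\theta)=\inf_{t>0}E\|\eta_t(w)-\theta\|^2.$$

The estimator is *consistent* if $\mathcal R=o(N\sigma^2)$. On $\Theta_N$ one has $R^*=O(N\sigma^2/\log^2N)$, by Lemma B below. Our risk formulas have the form

$$\mathcal R(\theta)=\{1+o(1)\}\,\{R^*(\theta)+N\sigma^2P_N\}+O(\sigma^2\log^3N), \tag{4}$$

uniformly over $\theta\in\Theta_N$ and over the floors considered. The problem is to find the collapse probability $P_N$.

## 3 The risk of BLUPWAVE

An elementary calculation shows why a floor is needed. For the garrote, $|D(t)|\le N$, so $S(t)/N\le G(t)$. For $t<\min_i|w_i|$, formula (3) reduces to $G(t)=N/\sum_iw_i^{-2}$. Thus, for any data with nonzero coefficients, an exact unrestricted minimizer satisfies

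$$N^{-1}\|w-\eta_{\hat t}(w)\|^2\le N\min_iw_i^2.$$

For sparse signals the right side is $O_P(\sigma^2/N)$, so the data are left almost unchanged.

The next theorem describes the whole transition from this behaviour to efficiency. Let $W$ be standard Brownian motion, let $\bar\Phi=1-\Phi$ be the standard normal tail, and put

$$\nu=\sqrt{2/\pi},\qquad Q(x)=P\Big\{\sup_{0<v\le1}v^{-1/6}|W(v)|>x\Big\}.$$

**Theorem 3.1.** *For the garrote, (4) holds with*

$$P_N=Q\Big(\frac{\sqrt N\,t_0}{\sigma}\Big)\ \text{ for a fixed floor},\qquad P_N=Q\Big(\frac{k}{\nu\sqrt N}\Big)\ \text{ for the floor of rank }k.$$

*The function $Q$ is continuous and positive, $Q(0)=1$, and $Q(x)\sim5\bar\Phi(x)$ as $x\to\infty$.*

The cause is a cancellation. Take $\sigma=1$ and $t$ small. The coefficients set to zero contribute about $\nu Nt$ to $D(t)$. The surviving coefficients, where the garrote has slope greater than one, contribute about $-\nu Nt$. Only a fluctuation of order $\sqrt{Nt}$ remains, while $S(t)$ has order $Nt^3$. For $t$ of order $N^{-1/2}$, the score therefore behaves like $Nt^2/Z^2$ with $Z$ standard normal. It competes with a score close to one at the best threshold.

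**Corollary 3.2.** *Consider the garrote with the floor of rank $k=k_N\le N/2$, and any sequence of signals in $\Theta_N$.*

*(i) If $k=o(\sqrt N)$, and in particular if the search is unrestricted, then $\mathcal R\sim N\sigma^2$.*

*(ii) The estimator is consistent if and only if $k/\sqrt N\to\infty$.*

*(iii) If $k\ge\sqrt{(4/\pi)N\log N}$, then $\mathcal R=\{1+o(1)\}R^*+O(\sigma^2\log^3N)$.*

*(iv) If $k\sim\sqrt{\tau(4/\pi)N\log N}$ with $\tau>0$, then for fixed $\sigma,\alpha,C_0>0$,*

$$\sup_{\theta\in\mathcal B_\alpha}N^{-1}\mathcal R(\theta)=N^{-\min\{\tau,\ 2\alpha/(2\alpha+1)\}+o(1)}.$$

By (iv), the constant $4/\pi$ in (iii) cannot be lowered. For $\tau<1$, the rate stops improving at $N^{-\tau+o(1)}$, however smooth the signal is. In the parameter of Huang and Lu, the corresponding fixed floor is $c\ge2\sigma^2(\log N)/N$. This is the squared universal threshold of Donoho and Johnstone (1994), divided by $N$.

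## 4 Other thresholding rules

The same cancellation occurs for every rule of garrote type, because $\int_0^\infty h'=0$. For such a rule define

$$A_h=\int_0^\infty h^2,\qquad B_h=\int_0^\infty h'^2,\qquad Z(u)=(B_hu)^{-1/2}\int_0^\infty h'(x/u)\,dW(x),$$

and let $Q_h(x)=P\{\sup_{u\ge1}|Z(u)|/u>x\}$.

**Theorem 4.1.** *For a rule of garrote type, (4) holds with $P_N=Q_h(\kappa)$, where*

$$\kappa=\sqrt{\frac{A_h}{B_h}}\,\frac{\sqrt N\,t_0}{\sigma}\ \text{ for a fixed floor},\qquad \kappa=\sqrt{\frac{A_h}{B_h}}\,\frac{k}{\nu\sqrt N}\ \text{ for the floor of rank }k.$$

*The function $Q_h$ is continuous and positive, $Q_h(0)=1$, and $\log Q_h(x)\sim-x^2/2$ as $x\to\infty$.*

The critical rank is thus $\sqrt{(4/\pi)(B_h/A_h)N\log N}$ to first order. The ratio $B_h/A_h$ equals $1$ for the garrote, $3/(a-1)$ for firm thresholding, and $3(a-1)/(a^2-4)$ for SCAD.

Soft thresholding has no cancellation. It collapses when the smallest coefficients happen to cluster near zero.

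**Theorem 4.2.** *For soft thresholding with the floor of rank $k$, $1\le k\le N/2$, (4) holds with*

$$P_N=(1-\nu)\sum_{j\ge k}e^{-\nu j}\frac{(\nu j)^j}{j!}.$$

*For $k=1$, and for the unrestricted search, $P_N=\sqrt{2/\pi}=0.797\ldots$*

By Stirling's formula this sum has order $k^{-1/2}e^{-Ik}$, where $I=\nu-1-\log\nu$. The critical rank is therefore $I^{-1}\log N\approx42.2\log N$ to first order.

The last theorem covers all regular rules. It shows that a rule with less bias at large coefficients needs a higher floor.

**Theorem 4.3.** *Consider a regular rule, floors of rank $1\le k_N\le N/2$, and any sequence of signals in $\Theta_N$. The estimator is consistent if and only if*

$$\frac{k_N^2}{N}\int_0^{N/k_N}h(x)^2\,dx\longrightarrow\infty.$$

For $h(x)=x^{-\gamma}$ on $[1,\infty)$, the condition is $k_N\gg N^{2\gamma/(1+2\gamma)}$ when $0\le\gamma<1/2$. It is $k_N\gg\sqrt{N/\log N}$ when $\gamma=1/2$, and $k_N\gg\sqrt N$ when $\gamma>1/2$.

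## 5 Concluding Discussion

For sparse signals in Gaussian white noise, BLUPWAVE can be repaired by requiring the threshold to remove the $\lceil\sqrt{(4/\pi)N\log N}\,\rceil$ smallest coefficients. The procedure still needs no estimate of $\sigma$. Discarding the thresholds with $D(t)\le0$ is not enough, as noted after the proof of Theorem 3.1.

These results do not contradict the favourable simulations of Huang and Lu. Appendix A shows that, with high probability, spurious global minima occur only below $\sigma(\log N)/\sqrt N$. A coarse grid or a local search can miss that region, and so act as an implicit floor.

Our results are asymptotic and concern a single threshold for all levels. They apply to the score (3), whose denominator uses the derivative of the rule. Hard thresholding and other definitions of degrees of freedom are not covered. The remainder $O(\sigma^2\log^3N)$ is not claimed to be optimal.

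## 6 Appendix A. The score away from the origin

By scale equivariance we take $\sigma=1$. The rule is regular, $N$ is large, and $\ell=\log N$. Constants $C,c>0$ depend only on $h$ unless a subscript indicates otherwise. All estimates are uniform over $\Theta_N$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-10})$.

Let $\phi$ be the standard normal density. The density of $|w_i|$ is $g_i(x)=\phi(x-\theta_i)+\phi(x+\theta_i)$. Put $g=N^{-1}\sum g_i$, $\tilde g=g-2\phi$ and $\rho=Ng(0)$. Since $g_i$ is even in both $x$ and $\theta_i$, second-order Taylor expansions and (2) give

$$g_i\le\nu<0.8,\qquad |g_i(x)-g_i(0)|\le C\min(x^2,1),\qquad \|\tilde g\|_*+\|\tilde g'\|_*\le C\ell^{-3}. \tag{5}$$

Here $\|\cdot\|_*$ is the sum of the supremum and $L_1$ norms. In particular $\rho=\nu N\{1+O(\ell^{-3})\}$.

Let $K(x)=\#\{i:|w_i|\le x\}$ and $\bar K=K-EK$. Then $|EK(x)-\rho x|\le CNx^3$, and

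$$D(t)=\int K(tu)\,\mu(du),\qquad S(t)-ES(t)=-t^2\int_0^\infty\bar K(tu)\,(h^2)'(u)\,du. \tag{6}$$

Finally, put $V=\|z\|^2/N$, $L(t)=\|\eta_t(w)-\theta\|^2$ and $R(t)=EL(t)$.

**Lemma A.** *The following hold w.o.p.*

*(i) $\max_i|w_i|\le2N$ and $|V-1|\le C\sqrt{\ell/N}$.*

*(ii) $|\bar K(x)|\le C\{\sqrt{N\ell\min(x,1)}+\ell\}$ for all $x\ge0$.*

*(iii) No interval of length $N^{-2}$ contains more than $C$ of the $|w_i|$.*

**Proof of Lemma A:** Part (i) follows from normal and chi-squared tail bounds. Divide $[0,2N]$ into $2N^3$ cells of length $N^{-2}$. As $\operatorname{Var}K(x)\le N\min(x,1)$, Bernstein's inequality gives (ii) at the endpoints of the cells. Monotonicity of $K$ and $EK$, together with (i), extends it to all $x$. A given cell contains 13 or more points with probability at most $(N\cdot N^{-2})^{13}$, which proves (iii). Q.E.D.

The next lemma uses the connection between GCV and Stein's (1981) unbiased risk estimate, as in Li (1985) and Jansen (2015). Its first assertion is an oracle bound of the type in Donoho and Johnstone (1994).

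**Lemma B.** *(i) One has $R^*\le1+C\ell\sum_i\min(\theta_i^2,1)\le CN\ell^{-2}$. For each fixed $T$ and large $N$, $R^*=\inf_{t\ge T}R(t)$.*

*(ii) For each $\delta\in(0,1/2)$ there is $T\ge1$ such that, for large $N$, w.o.p.*

$$|N\{G(t)-V\}-R(t)|+|L(t)-R(t)|\le\delta R(t)+\ell^3\qquad\text{for all }t\ge T.$$

**Proof of Lemma B:** *One coordinate.* Fix $t>0$. Regard $e_i=\eta_t(w_i)-\theta_i$ as a Lipschitz function of $z_i$. Its derivative $e_i'=1-h'(|w_i|/t)$ vanishes when $|w_i|\le t$ and lies in $[1,C]$ otherwise. Put

$$R_i=Ee_i^2,\qquad p_i=P(|w_i|>t),\qquad d_i=Ee_i',\qquad \bar p(t)=N^{-1}\sum_ip_i.$$

Stein's identity gives $d_i=Ez_ie_i=Ez_i\eta_t(w_i)$, so $p_i^2\le d_i^2\le R_i$. We claim that

$$d_i^2\le4\sqrt{p_i}\,R_i,\qquad p_i\le C\ell R_i+N^{-1}. \tag{7}$$

Both are immediate if $p_i>1/2$. Otherwise, Cauchy–Schwarz gives

$$R_i\ge\operatorname{Var}\eta_t(w_i)\ge(1-p_i)E\eta_t(w_i)^2,\qquad d_i^2\le\sqrt{3p_i}\,E\eta_t(w_i)^2,$$

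which proves the first inequality. Also $2R_i\ge E(|w_i|-t)_+^2$, since $h\le1$. For $x\le2\sqrt\ell$ we have $\bar\Phi(x+\ell^{-1/2})\ge c\bar\Phi(x)$, and hence $\bar\Phi(x)\le C\ell E(z_i-x)_+^2$. For larger $x$, $\bar\Phi(x)\le N^{-2}$. Taking $x=t\pm\theta_i$ proves the second inequality.

*Part (i).* Take $t=4\sqrt\ell$. Since $|e_i|\le|z_i|+t$, we have $R_i\le C\ell$. If $|\theta_i|\le1$, then $e_i=-\theta_i$ unless $|z_i|>t-1$, so $R_i\le\theta_i^2+1/N$. This bounds $R^*$. For $t\le T$, on the other hand, $R(t)\ge\sum p_i^2\ge N\bar p(T)^2\ge c_TN$.

*Concentration.* Let $F(t)=\sum e_i'=N-D(t)$ and $\Delta(t)=\sum(z_ie_i-e_i')$. We show that w.o.p., for all $t\in[1,2N]$,

$$|\sqrt L-\sqrt R|\le C\sqrt\ell,\qquad |\Delta|\le C\ell(\sqrt R+\ell). \tag{8}$$

First fix $t$, and allow failure probability $O(N^{-20})$. The first bound is Gaussian concentration for the $C$-Lipschitz function $\sqrt L$ of $z$. For the second, write

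$$\Delta=\sum_i z_iEe_i+\sum_i\xi_i,\qquad \xi_i=z_i(e_i-Ee_i)-e_i'.$$

The first sum is centred normal with variance at most $R$. The $\xi_i$ are independent and centred, with $|\xi_i|\le C(1+z_i^2)$. Integration by parts gives $E\xi_i^2=\operatorname{Var}e_i+Ee_i'^2$, so $\sum E\xi_i^2\le C(\ell R+1)$ by (7). Truncation at $|z_i|\le8\sqrt\ell$ and Bernstein's inequality give the second bound.

Take a union bound over a grid of mesh $N^{-4}$ in $[1,2N]$. Since $|h(y)-yh'(y)|\le C$, each $e_i$ is $C$-Lipschitz in $t$. Within a grid cell, $\sqrt L$, $\sqrt R$ and $\sum z_ie_i$ therefore change by $O(1)$. So does $F$, by (6) and Lemma A(i), (iii). This proves (8).

*Part (ii).* By (7) and Cauchy–Schwarz, $(EF)^2\le4NR\sqrt{\bar p}$. By (6) and Lemma A(ii), $|F-EF|\le C\sqrt{N\ell}$. Consequently

$$F^2/N\le8\sqrt{\bar p}\,R+C\ell,\qquad F/N\le C\bar p+C\sqrt{\ell/N},\qquad 2|V-1|F\le C\ell+F^2/N.$$

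Expanding $S=\|z-e\|^2=NV+L-2F-2\Delta$ gives the identity

$$N(G-V)=(1-F/N)^{-2}\{L-2\Delta+2(V-1)F-VF^2/N\}.$$

For $t\ge T$, (5) gives $\bar p(t)\le2\bar\Phi(T)+C\ell^{-3}$. Choose $T$ large, and apply (8) with $C\ell\sqrt R\le\delta R/8+C_\delta\ell^2$. This proves the assertion on $[T,2N]$, with remainder $C_\delta\ell^2$. For $t\ge2N$, the functions $G$ and $L$ are constant by Lemma A(i), and $|R(t)-R(2N)|\le1$. Q.E.D.

For intermediate thresholds define

$$b(t)=\int_0^1h(x/t)^2\,dx=t\int_0^{1/t}h^2,\qquad \Lambda(s)=\sup_{x\ge0}\frac{|\bar K(x)|}{1+\{\min(x,1)/s\}^{3/4}}.$$

For $t\le1$ we have $t/3\le b(t)\le1$. Lemma A(ii) shows that w.o.p.

$$\Lambda(s)\le C\sqrt{Ns\ell}\qquad\text{for }\ell/N\le s\le1. \tag{9}$$

**Lemma C.** *Fix $T\ge1$. For large $N$, and all $0<s\le1$ and $s\le t\le T$:*

*(i) $c_TNt^2b(t)\le ES(t)\le C_TNt^2b(t)$ and $|S(t)/ES(t)-1|\le C_T\Lambda(s)/(Ns)$;*

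*(ii) if $\Lambda(s)\le c_TNs\sqrt{b(s)}$, then $G(t)\ge1+c_T$.*

**Proof of Lemma C:** Constants here may depend on $T$. Monotonicity gives $h(y)^2\le3y^{-1}\int_0^yh^2$ for $y\ge1$. Also $b$ is bounded below on $[1,T]$. Hence

$$t\le Cb(t),\qquad \sup_{x\ge1}h(x/t)^2\le Cb(t),\qquad b(s)\le Cb(t).$$

Let $\omega^2=Er_t(z_1)^2$. Splitting integrals at $x=1$ and using (5), we obtain $\omega^2\asymp t^2b(t)$ and

$$ES=N\int_0^\infty r_t^2g=N\omega^2\{1+O(\ell^{-3})\},$$

$$ED=-N\int_0^\infty r_tg'=N\,Ez_1r_t(z_1)+O(N\omega\ell^{-3}).$$

The function $x-r_t(x)/\omega$ has slope at least one on $[T,T+1]$. Therefore

$$2-2Ez_1r_t(z_1)/\omega=E\{z_1-r_t(z_1)/\omega\}^2\ge\phi(T+1)/12.$$

Since $Ez_1r_t(z_1)\ge0$, it follows that

$$|ED|/\sqrt{N\,ES}\le1-c. \tag{10}$$

Next, $\int_0^\infty|(h^2)'|\le2$, and integration by parts on $[1,\infty)$ gives $\int_0^\infty\min(tu,1)|(h^2)'(u)|\,du\le Cb(t)$. Insert $|\bar K(x)|\le2\Lambda(s)\{1+\min(x,1)/s\}$ into (6) to get

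$$|S-ES|\le Ct^2\Lambda(s)\{1+b(t)/s\}\le Ct^2b(t)\Lambda(s)/s.$$

This proves (i). Finally $\int u^{3/4}|\mu|(du)<\infty$, so (6) gives $|D-ED|\le C\Lambda(s)t/s$. Thus

$$\frac{|D-ED|}{\sqrt{N\,ES}}\le\frac{C\Lambda(s)}{Ns\sqrt{b(s)}}.$$

Combining this with (i) and (10) proves (ii). Q.E.D.

**Lemma D.** *Let $s=s_N\to0$ with $Nsb(s)\ge\ell^2/3$; the choice $s=\ell/\sqrt N$ always qualifies. For either kind of floor, let $G_-$ be the infimum of $G$ over positive $t\in[t_0,s)$, with $\inf\emptyset=\infty$. Then (4) holds with $P_N=P(\hat t<s)$. Moreover, w.o.p.*

$$G_-<1-C\ell^{-2}\ \Longrightarrow\ \hat t<s\ \Longrightarrow\ G_-\le1+C\ell^{-2}. \tag{11}$$

**Proof of Lemma D:** Since $EK(1)/N\to1-2\bar\Phi(1)>1/2$, w.o.p. $t_0\le1$. Fix $\delta$ and take $T$ from Lemma B. That lemma gives $\inf_{t\ge T}G(t)=1+O(\ell^{-2})$ w.o.p. By (9) and Lemma C, w.o.p. $G\ge1+c_T$ on $[s,T]$. So $\hat t\notin[s,T]$, and (11) follows.

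On this event there are two cases. If $\hat t<s$, then $|\sqrt{L(\hat t)}-\|z\||\le s\sqrt N$, so $L(\hat t)=N\{1+o(1)\}$. If $\hat t>T$, Lemma B gives

$$(1-\delta)R(\hat t)-\ell^3\le N\{G(\hat t)-V\}\le(1+\delta)R^*+\ell^3+1,$$

and hence $L(\hat t)=\{1+O(\delta)\}R^*+O(\ell^3)$.

Always $L\le2\|\theta\|^2+2\|w\|^2$, and this bound has second moment $O(N^6)$. The exceptional event therefore contributes $o(1)$ to the risk. Take expectations, use $R^*=o(N)$, and let $\delta$ decrease to zero slowly. Q.E.D.

## 7 Appendix B. Proofs

We prove Theorem 4.1 first and deduce Theorem 3.1 from it.

**Proof of Theorem 4.1:** *Step 1: the function $Q_h$.* We have $Z(u)=(B_hu)^{-1/2}\int W(ux)\,\mu(dx)$. Each $Z(u)$ is standard normal, and $Z(\lambda\,\cdot)$ has the same law as $Z$ for every $\lambda>0$. Since $|W(x)|=O(1+x^{3/4})$ almost surely, $Z$ is continuous and $Z(u)/u\to0$ at infinity.

Thus $M=\sup_{u\ge1}|Z(u)|/u$ is the norm of a centred Gaussian element of a separable Banach space. In particular $EM<\infty$, and $0<P(M\le x)<1$ for every $x>0$. The largest variance of $Z(u)/u$ is one, so the inequality of Borell (1975) gives

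$$2\bar\Phi(x)\le Q_h(x)\le\exp\{-(x-EM)^2/2\},\qquad x\ge EM.$$

By the inequality of Ehrhard (1983), $\zeta(x)=\Phi^{-1}\{P(M\le x)\}$ is concave on $(0,\infty)$. Being finite and nondecreasing, it is continuous there and Lipschitz on $[1,\infty)$. Since $Q_h=\bar\Phi\circ\zeta$ and $M>0$ almost surely, the stated properties of $Q_h$ follow.

The bound $\phi(y)/\bar\Phi(y)\le1+|y|$ also gives $|\log Q_h(x')-\log Q_h(x)|\le Cx'(x'-x)$ for $1\le x\le x'$. Hence, uniformly in $x\ge0$,

$$Q_h\big(x\{1+O(\ell^{-2})\}\big)=\{1+o(1)\}Q_h(x)+O(N^{-10}). \tag{12}$$

Here we use continuity for $x\le2$, the bound on $\log Q_h$ for $2\le x\le5\sqrt\ell$, and the tail bound for larger $x$.

*Step 2: coupling.* Let $x_0=N^{-2/5}$. By (5), the point process consisting of $|w_i|$, restricted to $[0,x_0]$, is within total variation distance $Cx_0^2$ of a Poisson process of constant intensity $g_i(0)$. Couple these pairs maximally and independently. W.o.p. at most $CNx_0^2=CN^{1/5}$ pairs differ, and no Poisson component has more than 30 points. So on $[0,x_0]$, $K$ differs by at most $CN^{1/5}$ from a Poisson counting process of intensity $\rho$.

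By Komlós, Major and Tusnády (1976), a unit Poisson process $\Pi$ and a Brownian motion $W$ can be coupled so that

$$P\Big\{\sup_{y\le N}|\Pi(y)-y-W(y)|>C\ell+x\Big\}\le Ce^{-cx},\qquad x\ge0.$$

Consequently, on an enlarged probability space, w.o.p.

$$|\bar K(x)-W(\rho x)|\le\begin{cases}CN^{1/5},&x\le x_0,\\ Cx\sqrt{N\ell/x_0},&x>x_0.\end{cases} \tag{13}$$

For the second line, bound $\bar K$ by Lemma A(ii). To bound $W$, use the fact that $\sup_{y\ge y_0}|W(y)|/y$ has the law of $\sup_{v\le1/y_0}|W(v)|$.

*Step 3: the score near zero.* Let $s'=1/(\ell\sqrt N)$ and $s=\ell/\sqrt N$, and consider $t\in[s',s]$. For a rule of garrote type, $\int_0^\infty h'=0$ and $|h'(y)|+h(y)^2\le Cy^{-2}$. So (5) gives

$$ED(t)=N\int_0^\infty h'(x/t)\{g(x)-g(0)\}\,dx=O(Nt^2),\qquad ES(t)=A_h\rho t^3+O(Nt^4).$$

Also $\int_{u>U}u\,|\mu|(du)\le C/U$. From (6) and (13), w.o.p.

$$\Big|D(t)-\int W(\rho tx)\,\mu(dx)\Big|\le C\big(Nt^2+N^{1/5}+t^2x_0^{-3/2}\sqrt{N\ell}\big)\le CN^{1/5}.$$

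Lemma C(i) and (9), applied at $s'$, give $S(t)=A_h\rho t^3\{1+O(N^{-1/5})\}$. In particular $\sqrt{NS(t)}\ge c\ell^{-3/2}N^{1/4}$. Put $u=t\sqrt{NA_h/B_h}$. By scale invariance there is a copy of $Z$ such that, w.o.p. and uniformly for $t\in[s',s]$,

$$\frac{D(t)}{\sqrt{NS(t)}}=\{1+O(\ell^{-2})\}\frac{Z(u)}u+O(\ell^{-2}). \tag{14}$$

The absolute value of the left side is $G(t)^{-1/2}$.

*Step 4: the collapse probability.* Put $t_1=t_0$ for a fixed floor and $t_1=k/(\nu N)$ for a floor of rank $k$. Then $\kappa=t_1\sqrt{NA_h/B_h}$.

Suppose first that $2s'\le t_1\le s/2$. By Lemma A, w.o.p. $K(x)=\nu Nx\{1+O(\ell^{-3})\}$ on $[s',s]$. So $t_0=t_1\{1+O(\ell^{-2})\}$ for either floor. Scale invariance gives

$$P\Big\{\sup_{u\ge u_0}|Z(u)|/u>x\Big\}=Q_h(u_0x).$$

The values $t\ge s$ correspond to $u\ge c\ell$, and the supremum over that range exceeds $1/2$ with probability $O(N^{-10})$. By (12) and (14), the first and last events in (11) therefore both have probability $\{1+o(1)\}Q_h(\kappa)+O(N^{-10})$.

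Outside this range of $t_1$, use the fact that $G_-$ is nondecreasing in the floor. For $t_1>s/2$, both probabilities and $Q_h(\kappa)$ are $O(N^{-10})$. For $t_1<2s'$, all three tend to one. Lemma D completes the proof. Q.E.D.

**Proof of Theorem 3.1:** For the garrote, $A_h=B_h=4/3$. For $u\le u'$,

$$\int_0^\infty h'(x/u)h'(x/u')\,dx=u-\int_u^{u'}\frac{u^2}{x^2}\,dx+\int_{u'}^\infty\frac{u^2u'^2}{x^4}\,dx=\frac{4u^2}{3u'}.$$

Thus $EZ(u)Z(u')=(u/u')^{3/2}$, and $Z$ has the law of the process $u^{3/2}W(u^{-3})$. The substitution $v=u^{-3}$ shows that $Q_h=Q$. By Theorem 4.1, only the tail constant remains to be found.

For $0<\beta<1/2$, the Bachelier–Lévy formula gives the probability that $W$ reaches the line $x(1-\beta+\beta v)$ on $[0,1]$:

$$\bar\Phi(x)+e^{-2\beta(1-\beta)x^2}\bar\Phi\{(1-2\beta)x\}\sim\Big(1+\frac1{1-2\beta}\Big)\bar\Phi(x).$$

For $\beta=1/6$, the line lies above $xv^{1/6}$ and the factor is $5/2$. Reaching both this line and its negative requires an oscillation of at least $5x/3$, which has probability $o(\bar\Phi(x))$. Hence $\liminf Q(x)/\bar\Phi(x)\ge5$.

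For $\beta>1/6$, the line lies below $xv^{1/6}$ on some interval $[v_\beta,1]$. On $(0,v_\beta]$, the variance of $v^{-1/6}W(v)$ is at most $v_\beta^{2/3}<1$. By Borell's inequality, that interval contributes $o(\bar\Phi(x))$. Letting $\beta\downarrow1/6$ gives $\limsup Q(x)/\bar\Phi(x)\le5$. Q.E.D.

*Remark.* Suppose thresholds with $D(t)\le0$ are discarded. Lemma D still holds, because w.o.p. $D>0$ on $[T,\infty)$. The approximation (14) retains the sign of $D$, and $\sup_{0<v\le1}v^{-1/6}W(v)>0$ almost surely. So without a floor the garrote still collapses with probability tending to one.

**Proof of Corollary 3.2:** Parts (i) and (ii) follow from Theorem 3.1 and $R^*=o(N)$. In (iii), $k/(\nu\sqrt N)\ge\sqrt{2\ell}$, and $NQ(\sqrt{2\ell})\to0$.

In (iv), $P_N=N^{-\tau+o(1)}$. Lemma B(i) gives $R^*=O(\ell N^{1/(2\alpha+1)})$ on $\mathcal B_\alpha$. For the lower bound, take the highest level $j$ with $2^j\le C_0n2^{-2j\alpha}$. Set its coefficients equal to one and all others to zero. For every threshold, each coefficient at this level has risk at least $\max(p_i^2,1-p_i)\ge1/4$. Thus $\sup_{\mathcal B_\alpha}R^*=N^{1/(2\alpha+1)+o(1)}$, and (4) gives the result. Q.E.D.

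**Proof of Theorem 4.2:** Here $D=K$ and $b(t)\ge1/3$ for $t\le1$, so Lemma D applies with $s=\ell^2/N$. W.o.p. $K(s)\le\ell^2$. As $t^2\{N-K(t)\}\le S(t)\le Nt^2$, on this event

$$G_-^{1/2}=\{1+O(\ell^2/N)\}\min\{N|w|_{(j)}/j:\ j\ge k,\ |w|_{(j)}<s\}. \tag{15}$$

The density for having exactly the points $x_1<\cdots<x_j$ in $[0,s]$ is

$$\sum_{i_1,\ldots,i_j\ \mathrm{distinct}}\ \prod_{r=1}^jg_{i_r}(x_r)\prod_{i\notin\{i_1,\ldots,i_j\}}P(|w_i|>s).$$

Let $j\le\ell^2$. By (5), the last product is $e^{-\rho s}\{1+o(1)\}$ uniformly. Summing the first product over all index tuples gives $\prod_rNg(x_r)=\rho^j\{1+o(1)\}$. Tuples with a repeated index contribute a fraction $O(j^2/N)$ of this sum.

The density is therefore $1+o(1)$ times that of a Poisson process of intensity $\rho$. That process also has at most $\ell^2$ points in $[0,s]$ w.o.p. So we may replace the $|w|_{(j)}$ in (15) by $\Gamma_j/\rho$, where $\Gamma_j$ are the arrival times of a unit Poisson process $\Pi$. Probabilities change by a factor $1+o(1)$ and an additive term $O(N^{-10})$.

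For $0<a<1$ put $q_k(a)=P\{\Gamma_j\le aj\text{ for some }j\ge k\}$. The ballot theorem (Takács (1967)) states that $P\{\Gamma_j>aj\text{ for all }j\ge1\}=1-a$. The last index with $\Gamma_j\le aj$ equals $j$ exactly when $\Pi(aj)=j$ and the process restarted at $aj$ satisfies this ballot event. Hence

$$q_k(a)=(1-a)\sum_{j\ge k}e^{-aj}\frac{(aj)^j}{j!},\qquad q_1(a)=a.$$

For $a$ near $\nu$, the $j$th term is at most $e^{-cj}$. Removing the restriction $\Gamma_j<\rho s$ affects only indices $j\ge\rho s$, so it changes the probability by $O(N^{-10})$. By (11) and (15), $P(\hat t<s)$ lies between the two values $\{1+o(1)\}q_k(\nu\pm C\ell^{-2})+O(N^{-10})$.

Replacing $\nu\pm C\ell^{-2}$ by $\nu$ changes the terms with $j\le\ell^{3/2}$ by a factor $1+o(1)$. The other terms sum to $O(N^{-10})$. Lemma D now gives the formula. Finally, $G=\infty$ below $|w|_{(1)}$, so the unrestricted search coincides with rank one. Q.E.D.

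**Proof of Theorem 4.3:** Write $k=k_N$. The condition is $kb(k/N)\to\infty$. By Lemma D with $s=\ell/\sqrt N$, consistency is equivalent to $P(\hat t<s)\to0$.

Symmetrization and Doob's inequality give $E\sup_{x\le y}|\bar K(x)|\le C\sqrt{N\min(y,1)}$ for $0<y\le\infty$. Splitting the range of $x$ at the points $2^jk/N$ yields

$$E\Lambda(k/N)\le C\sqrt k\sum_{j\ge0}2^{j/2-3j/4}\le C\sqrt k. \tag{16}$$

*Sufficiency.* The condition implies $k\to\infty$. Since $EK(k/N)\le0.8k$, we have $t_0>k/N$ with probability tending to one. By (16) and Lemma C(ii), also $G\ge1+c$ on $[k/N,1]$ with probability tending to one. Then (11) gives $P(\hat t<s)\to0$.

*Necessity.* Suppose the condition fails. Pass to a subsequence on which $kb(k/N)$ is bounded and $k$ is either constant or tends to infinity. Since $b(t)\ge t/3$, we have $k=O(\sqrt N)$. By (11), it suffices to find $t<s$ for which $P\{t\ge t_0,\ G(t)\le1/2\}$ is bounded away from zero.

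If $k\to\infty$, take $t=2k/N$. Then $EK(t)\sim2\nu k$ and $2\nu>1$, so $t\ge t_0$ with probability tending to one. As $b(2k/N)\le2b(k/N)$, Lemma C(i) and (16) give a constant $C'$ such that $P\{NS(t)\le C'k\}\to1$.

The summands of $D(t)$ are independent and uniformly bounded. The $i$th equals one if $|w_i|\le t$ and is nonpositive otherwise. So for large $N$,

$$\operatorname{Var}D(t)\ge\sum_iP(|w_i|\le t)P(|w_i|>t)\ge k.$$

By the central limit theorem, $P\{D(t)^2\ge2C'k\}$ is bounded away from zero, whatever the mean of $D(t)$. This settles the first case.

If $k$ is constant, take $t=1/N$, so that $NS(t)\le1$. Write $D(t)=K(t)-U$, where $U=\sum_{|w_i|>t}|h'(|w_i|/t)|$. Condition on the set $\{i:|w_i|\le t\}$. Since $\int_1^\infty|h'|\le1$, the conditional mean of $U$ is at most $0.8Nt/(1-t)\le1$. So $U\le2$ with conditional probability at least $1/2$.

The count $K(t)$ converges in law to a Poisson variable with mean $\nu$. Hence the event $\{K(t)\ge k+4,\ U\le2\}$ has probability bounded away from zero. On this event $t\ge t_0$ and $G(t)\le1/4$. Q.E.D.
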